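# AN ENTROPY PRINCIPLE FOR NONCONVEX SPARSE FITTING AND THE EXACT LIMIT OF HYBRID DENOISING-SCREENING

Claude

*Autonomous unpublished manuscript*

This paper determines, to first order, the global optimum of every Lipschitz objective, convex or not, over sparse combinations of Gaussian features. The question comes from hybrid denoising-screening (HDS; Wang et al., n.d.), which fits a regression on the best $L$ of $n$ observations and the best $K$ of $p$ features. The theory of HDS requires $K\log p=o(n)$, whereas $K\log(p/K)/n$ runs from 0.35 to 1.4 in its authors' study of the effect of $K$. Section 1 shows that sparse fitting is equivalent to choosing the best of $(p/K)^K$ independent Gaussian vectors. Section 2 identifies the attainable fits with a relative entropy ball and gives a one-pass algorithm that approximates any of them. Section 3 derives the exact limit of HDS and its screening threshold, and shows that retaining more irrelevant features can turn failure into success. Section 4 contains the proofs.

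## 1 The comparison of sparse fitting with independent sampling

We begin with notation. Let $\mathbf W$ be an $n\times p$ matrix with independent $N(\mathbf 0,\boldsymbol\Sigma)$ rows, where $\boldsymbol\Sigma$ is a correlation matrix with largest eigenvalue $\omega$. For $1\le K\le p/3$, put
$$\Lambda=\log(p/K),\qquad \mathcal S_K=\{\boldsymbol\gamma:\|\boldsymbol\gamma\|_0\le K,\ \boldsymbol\gamma^{\mathrm T}\boldsymbol\Sigma\boldsymbol\gamma=1\}.$$
Let $\boldsymbol g\sim N(\mathbf 0,\mathbf I_n)$, and let $Z$ be a standard normal variable with distribution function $\Phi$, independent of the other variables in use. For $f:\mathbb R^n\to\mathbb R$, define the quantile
$$h_f(z)=\inf\{t:\Pr(f(\boldsymbol g)\le t)\ge\Phi(-z)\}.$$
Norms are Euclidean or operator norms, and $C$ denotes absolute constants.

**Theorem 1.** *Let $f$ be 1-Lipschitz and $u>0$. With probability at least $1-2e^{-u^2/2}$,*
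$$\Big|\min_{\boldsymbol\gamma\in\mathcal S_K}f(\mathbf W\boldsymbol\gamma)-h_f\big(\sqrt{2K\Lambda}\big)\Big|\le C\varepsilon\sqrt{K\Lambda}+u, \tag{1.1}$$
*where $\varepsilon=K^{-1/6}+\Lambda^{-1/2}+\Lambda^{-1}\log\{\omega(1+n/K)\}$.*

Up to $O_P(1)$, the quantile in (1.1) is the minimum of $f$ over $(p/K)^K$ independent copies of $\boldsymbol g$. It can lie as far as $\sqrt{2K\Lambda}$ below the median of $f(\boldsymbol g)$. Thus, when $\varepsilon\to0$, the union bound is sharp on this scale for every Lipschitz objective. The objective need not be convex, smooth or a sum over observations.

Earlier exact results need more structure. The Gaussian min-max theorem is two-sided under convexity (Thrampoulidis et al., 2015), and in HDS neither the loss nor the constraint is convex. Fan et al. (2018) found the law of the largest spurious correlation when $K\log(pn)=o(n^{1/7})$. Gamarnik and Zadik (2017) located the least squares optimum over binary sparse vectors up to a constant factor. The closest work is that of Venkataramanan et al. (2014), who attain the Gaussian distortion-rate function for squared error by choosing one column from each of $K$ blocks.

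We borrow their block selection. The other idea in the proof, splitting a Gaussian vector into summands and dividing the entropy among them, appears in relative entropy coding (Flamich et al., 2020). It is a discrete form of the construction of Föllmer (1985).

## 2 The attainable fits and a one-pass algorithm

From now on we work in the following regime.

**C1.** As $n\to\infty$, we have $K\to\infty$, $\Lambda\to\infty$, $K\Lambda/n\to c\in(0,\infty)$ and $\log\omega=o(\Lambda)$.

Under C1, $K=o(n)$, $\Lambda=o(n)$ and $\varepsilon\to0$.

To accommodate gross outliers, let $\bar{\mathbb R}=\mathbb R\cup\{\infty\}$, metrized as a circle. Write $P_n(\boldsymbol r)$ and $P_n(\boldsymbol r,\boldsymbol z)$ for the empirical laws of the $r_i$ on $\bar{\mathbb R}$ and of the pairs $(r_i,z_i)$ on $\bar{\mathbb R}\times\mathbb R$. Convergence of laws is weak convergence, and dist is the bounded Lipschitz metric. For a law $Q$ on $\bar{\mathbb R}\times\mathbb R$ with first marginal $P$, let
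$$\operatorname{Ent}(Q)=\mathrm{KL}\big(Q\,\|\,P\otimes N(0,1)\big),\qquad \mathcal B(t)=\{Q:\operatorname{Ent}(Q)\le t\}.$$

**Theorem 2.** *Assume C1.*

*(i) If $\mathcal R_n\subset\mathbb R^n$ is a nonrandom subspace of dimension $o(n)$, then*
$$\sup_{\boldsymbol r\in\mathcal R_n,\ \boldsymbol\gamma\in\mathcal S_K}\operatorname{dist}\big(P_n(\boldsymbol r,\mathbf W\boldsymbol\gamma),\ \mathcal B(\|\boldsymbol\gamma\|_0\Lambda/n)\big)=o_P(1).$$

*(ii) If $\boldsymbol r$ is nonrandom, $P_n(\boldsymbol r)\to P$, and $Q\in\mathcal B(c)$ has first marginal $P$, then*
$$\min_{\boldsymbol\gamma\in\mathcal S_K}\operatorname{dist}\big(P_n(\boldsymbol r,\mathbf W\boldsymbol\gamma),Q\big)=o_P(1).$$

Theorem 2 solves sparse projection pursuit in this regime. Bickel et al. (2018) showed that sufficiently sparse projections of Gaussian data all look Gaussian. For dense projections with $p$ proportional to $n$, Montanari and Zhou (2024) and Huang et al. (2026) use stochastic control to describe the laws that certain classes of algorithms reach. We now show that, in the sparse case with independent features, an efficient algorithm reaches every attainable law.

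Let $m=\lfloor p/K\rfloor$, and let $a$ be the expected maximum of $m$ independent standard normal variables. Form $K$ disjoint blocks of $m$ columns. The *selection step* for a target $\boldsymbol\mu\in\mathbb R^n$ takes $k=\lfloor\|\boldsymbol\mu\|^2/a^2\rfloor+1$ unused blocks. In each it picks the column having the largest inner product with $\boldsymbol\mu$ (with a fixed unit vector if $\boldsymbol\mu=\mathbf 0$). It returns the sum of these columns divided by $\sqrt k$.

The targets are gradients of a heat-smoothed potential, as in the boosting algorithm of Freund (2001). Consider finite sums of products $\varphi_1(r)\varphi_2(z)$, with $\varphi_1$ Lipschitz on $\bar{\mathbb R}$ and $\varphi_2$ smooth and compactly supported. Fix a countable family $\mathcal F\ni0$ of such sums that is uniformly dense in $C_c(\bar{\mathbb R}\times\mathbb R)$. For $\varphi\in\mathcal F$, put
$$b_\varphi(t,r,z)=\partial_z\log E\exp\varphi\big(r,z+\sqrt{1-t}\,Z\big),\qquad 0\le t\le1. \tag{2.2}$$

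**Algorithm 1** One-pass sparse fitting

> **input:** $\boldsymbol r$, $\mathbf W$, a function $\varphi\in\mathcal F$ and a number of rounds $T$.
>
> Set $\boldsymbol z^{(0)}=\mathbf 0$ and $\boldsymbol\gamma=\mathbf 0$. For $l=0,\dots,T-1$:
>
> 1. Let $\boldsymbol\mu_l$ have entries $T^{-1/2}b_\varphi(l/T,r_i,z_i^{(l)})$.
> 2. Run the selection step for $\boldsymbol\mu_l$, which uses $k_l$ blocks and returns $\boldsymbol v_l$. Abort if the blocks run out.
> 3. Set $\gamma_j=(Tk_l)^{-1/2}$ for the chosen columns, and $\boldsymbol z^{(l+1)}=\boldsymbol z^{(l)}+T^{-1/2}\boldsymbol v_l$.
>
> **output:** the unit vector $\boldsymbol\gamma$, which satisfies $\mathbf W\boldsymbol\gamma=\boldsymbol z^{(T)}$.

Each block is used at most once. The cost is $O(np)$, counting an evaluation of the one-dimensional integral (2.2) as one operation.

**Theorem 3.** *In Theorem 2(ii), let $\boldsymbol\Sigma=\mathbf I$ and $\delta>0$. There are $\varphi\in\mathcal F$ and $T$, not depending on $n$, such that with probability tending to one Algorithm 1 returns $\boldsymbol\gamma\in\mathcal S_K$ with $\operatorname{dist}(P_n(\boldsymbol r,\mathbf W\boldsymbol\gamma),Q)<\delta$.*

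## 3 The exact limit of HDS and two examples

By Proposition 1 of Wang et al., HDS is the $L_0$-constrained form of least trimmed squares (Rousseeuw, 1984):
$$\min_{\|\boldsymbol\beta\|_0\le K}\mathcal L(\boldsymbol\beta),\qquad \mathcal L(\boldsymbol\beta)=\min_{|I|=L}\frac1n\sum_{i\in I}(y_i-\boldsymbol x_i^{\mathrm T}\boldsymbol\beta)^2. \tag{3.3}$$
Let $\hat{\boldsymbol\beta}$ be any feasible point whose objective is within $o_P(1)$ of the minimum.

The observations are independent copies of $(\boldsymbol x,y)$. Here $\boldsymbol x$ is centered Gaussian and
$$y\mid\boldsymbol x\sim\pi_1N(\boldsymbol x^{\mathrm T}\boldsymbol\beta^*,\sigma^2)+\pi_0f_0(\cdot\mid\boldsymbol x).$$
The numbers $\sigma>0$ and $\pi_0=1-\pi_1$ are fixed. The vector $\boldsymbol\beta^*$, its support $\mathcal M$ and the noise law $f_0$ may vary with $n$.

**C2.** $L/n\to\rho\in(\pi_0,\pi_1)$. There is a set $\mathcal A\supset\mathcal M$ with $|\mathcal A|<K$ such that $\boldsymbol x_{\mathcal A^c}\sim N(\mathbf 0,\boldsymbol\Sigma)$ is independent of $(\boldsymbol x_{\mathcal A},y)$.

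The correlations within $\mathcal A$ and the dependence of $f_0$ on $\boldsymbol x_{\mathcal A}$ are arbitrary.

For a random variable $U$ in $\bar{\mathbb R}$, let $V_\rho(U)$ be the integral over $(0,\rho)$ of the quantile function of $U^2$. Equivalently, it is the least value of $E(BU^2)$ over weights $0\le B\le1$ with $EB=\rho$. Define
$$D(P,t)=\inf\{V_\rho(R-sG):\ s\ge0,\ R\sim P,\ \operatorname{law}(R,G)\in\mathcal B(t)\}. \tag{3.4}$$
For $\boldsymbol\theta\in\mathbb R^{\mathcal A}$, let $P_{\boldsymbol\theta}$ be the law of $y-\boldsymbol x_{\mathcal A}^{\mathrm T}\boldsymbol\theta$, and put
$$\mathcal D_n(\boldsymbol\theta)=D\big(P_{\boldsymbol\theta},(K-\|\boldsymbol\theta\|_0)\Lambda/n\big).$$

**Theorem 4.** *Under C1 and C2,*
$$\mathcal L(\hat{\boldsymbol\beta})=\inf\mathcal D_n+o_P(1),\qquad \mathcal D_n(\hat{\boldsymbol\beta}_{\mathcal A})=\inf\mathcal D_n+o_P(1).$$
*Moreover, with $R\sim P$,*
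$$D(P,t)=\inf_{s\ge0}\ \sup_{\lambda>0,\,\nu\ge0}\Big\{-\frac1\lambda\Big[t+E_R\log E_Ze^{-\lambda\min\{(R-sZ)^2,\nu\}}\Big]-(1-\rho)\nu\Big\}. \tag{3.5}$$

Formula (3.5) describes the effect of the retained irrelevant features. They replace the hard trimming loss $\min\{r^2,\nu\}$ by a smoothed loss.

**Example 1. A fixed model with arbitrary contamination.**

Here the global problem (3.3) can be solved asymptotically in polynomial time, although $K$ grows with $n$.

**Corollary 1.** *Assume C1 and C2, let $\boldsymbol\Sigma=\mathbf I$, and let $|\mathcal A|$ and the law of $(\boldsymbol x_{\mathcal A},y)$ be fixed. An algorithm given only the data, $K$, $L$ and $|\mathcal A|$ attains the minimum in (3.3) up to $o_P(1)$ in $O(np^{|\mathcal A|+1}\log n)$ operations.*

**Example 2. Gross outliers and the effect of $K$.**

**C3.** $\mathcal A=\mathcal M$, $\boldsymbol x_{\mathcal M}\sim N(\mathbf 0,\mathbf I)$, $\|\boldsymbol\beta^*\|$ is bounded, and $|y|\to\infty$ in probability under the noisy component.

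The case $\pi_0=0$ is allowed. Put $d(t)=D(\pi_1N(0,1)+\pi_0\delta_\infty,t)$. Then
$$d_0:=d(0)=\pi_1E\{Z^2I(|Z|\le z_\rho)\},\qquad\text{where }\pi_1\Pr(|Z|\le z_\rho)=\rho.$$

**Proposition 1.** *The function $d(t)e^{2t/\rho}$ is nonincreasing and has a positive limit as $t\to\infty$. As $t\to0$, $d(t)=d_0-2t+o(t)$.*

Let $k^*=|\mathcal M|$, and let $\hat\jmath$ be the number of relevant features that $\hat{\boldsymbol\beta}$ misses. The positive selection rate is $\mathrm{PSR}=1-\hat\jmath/k^*$. Let $e_j$ be the sum of the $j$ smallest values of $\beta_i^{*2}/\sigma^2$, $i\in\mathcal M$.

**Theorem 5.** *Under C1–C3, with $t_j=(K-k^*+j)\Lambda/n$,*
$$\big(1+\|\hat{\boldsymbol\beta}_{\mathcal M}-\boldsymbol\beta^*_{\mathcal M}\|^2/\sigma^2\big)\,d(t_{\hat\jmath})=\min_{0\le j\le k^*}(1+e_j)\,d(t_j)+o_P(1). \tag{3.6}$$
*Suppose also that the nonzero coefficients have a common magnitude $b$, that $k^*\Lambda/n\to\kappa>0$, and that $nb^2/(\sigma^2\Lambda)\to\tau>0$. Fix $\delta\in(0,1)$. The following bounds hold with probability tending to one.*

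*(i) If $\rho\log(1+\tau\kappa)<2\kappa$, then $\mathrm{PSR}<\delta$ for every value of $c$.*

*(ii) If $\rho\log(1+\tau\kappa)>2\kappa$, then $\mathrm{PSR}>1-\delta$ for every sufficiently large $c$.*

*(iii) Fix $\tau$ and $q\ge1$, let $c\le q\kappa$, and let $\kappa$ be sufficiently small. Then $\mathrm{PSR}<\delta$ if $\tau<2/d_0$, and $\mathrm{PSR}>1-\delta$ if $\tau>2/d_0$.*

The boundary in (i) and (ii) is
$$L\log(1+\|\boldsymbol\beta^*\|^2/\sigma^2)=2k^*\log(p/k^*).$$
This is the all-or-nothing formula of Reeves et al. (2019) for $L$ uncontaminated observations. By (iii), a screening size comparable to $k^*$ has only $d_0n$ effective observations when $\kappa$ is small. The ratio $\rho/d_0$ is about 1.6 for the choice $L=0.9\pi_1n$ of Wang et al., and about 7 when half of the clean observations are kept.

Thus, for $2/\rho<\tau<2/d_0$ and small $\kappa$, HDS loses almost all relevant features with $K=2k^*$, and keeps almost all of them with a large multiple of $k^*$. The existing sufficient conditions (Guo et al., 2020; Wang et al., n.d.) only become more demanding as $K$ grows. If instead $k^*\Lambda=o(n)$, then (3.6) gives $\|\hat{\boldsymbol\beta}_{\mathcal M}-\boldsymbol\beta^*_{\mathcal M}\|=o_P(1)$. Coefficients bounded away from zero are then surely screened for every $c$.

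Theorems 4 and 5 concern near-global minimizers, which the alternating iteration of Wang et al. need not find. For weak signals, Theorem 5 controls the retained fraction and not each individual feature. We do not claim an efficient algorithm for locating a growing number of weak relevant features.

## 4 Proofs

### 4.1 Proof of Theorem 1

We need three lemmas. The first collects published results.

**Lemma 1.** *(a) (Borell, 1975) If $F$ is a 1-Lipschitz function of a standard Gaussian vector and $\Pr(F\le t)\ge\Phi(z)$, then $\Pr(F\le t+u)\ge\Phi(z+u)$ for $u\ge0$.*

*(b) (Talagrand, 1996) A law with relative entropy $H$ with respect to $N(\mathbf 0,\mathbf I_n)$ can be coupled with it so that the mean squared distance is at most $2H$.*

*(c) (Theorem 6.1 in Marcus et al., 2015) Let $\mathbf B$ be symmetric with zero diagonal and let $0<\eta<1$. Its indices can be split into at most $C\eta^{-4}$ parts whose principal submatrices have norm at most $\eta\|\mathbf B\|$.*

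**Lemma 2.** *Let $\delta_0^2=K/(n+K\Lambda)$. There are nonrandom sets $\mathcal N_j\subset\mathcal S_j$, $j\le K$, with $\log|\mathcal N_j|\le j\Lambda+K\log(3e/\delta_0)$, such that with probability at least $1-e^{-3n}$, for all $j\le K$ and $\boldsymbol\gamma\in\mathcal S_j$,*
$$\|\mathbf W\boldsymbol\gamma\|\le C\sqrt{n+K\Lambda},\qquad\min_{\boldsymbol\gamma'\in\mathcal N_j}\|\mathbf W\boldsymbol\gamma-\mathbf W\boldsymbol\gamma'\|\le C\sqrt K.$$

**Proof of Lemma 2.** There are $\binom pj\le(p/K)^jK^j/j!\le e^{j\Lambda+K}$ supports of size $j$. On each, use the seminorm $(\boldsymbol\gamma^{\mathrm T}\boldsymbol\Sigma\boldsymbol\gamma)^{1/2}$ and take a $\delta_0$-net of the unit sphere with at most $(3/\delta_0)^K$ points. In orthonormal coordinates, $\mathbf W$ acts on this support as a standard Gaussian matrix with at most $K$ columns. Its norm exceeds $\sqrt n+\sqrt K+u$ with probability at most $e^{-u^2/2}$. A union bound with $u=C\sqrt{n+K\Lambda}$ proves both claims. ■

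**Lemma 3.** *For independent standard Gaussian columns and a fixed target $\boldsymbol\mu$, the output $\boldsymbol v$ of the selection step can be coupled with $\boldsymbol g\sim N(\mathbf 0,\mathbf I_n)$ so that $E\|\boldsymbol v-\boldsymbol\mu-\boldsymbol g\|^2\le(a+2)^2$.*

**Proof of Lemma 3.** Let $\boldsymbol e$ be the unit vector along which columns are compared. Their components orthogonal to $\boldsymbol e$ are independent of the selection. Hence $\boldsymbol v=\boldsymbol g^\perp+\xi\boldsymbol e$, where $\boldsymbol g^\perp$ is standard Gaussian on $\boldsymbol e^\perp$ and $\sqrt k\,\xi$ is a sum of $k$ independent Gaussian maxima. We have $E\xi=a\sqrt k$, and $\operatorname{Var}\xi\le1$ by the Gaussian Poincaré inequality. The choice of $k$ gives $0\le a\sqrt k-\|\boldsymbol\mu\|\le a$. Take $\boldsymbol g=\boldsymbol g^\perp+Z\boldsymbol e$. ■

**Proof of Theorem 1.** Let $F$ be the minimum in (1.1). Writing $\mathbf W=\mathbf G\boldsymbol\Sigma^{1/2}$ shows that $F$ is a 1-Lipschitz function of a standard Gaussian matrix $\mathbf G$. By Lemma 1(a), it suffices to prove the bound for the median of $F$, without the term $u$. The same lemma shows that $h_f$ is nonincreasing and 1-Lipschitz, and that
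$$\Pr(F\le t)\ge\eta\quad\text{implies}\quad\operatorname{med}F\le t+\sqrt{2\log(1/\eta)}. \tag{4.7}$$

We start with the lower bound. Put $z=[2K\{\Lambda+\log(6e/\delta_0)\}]^{1/2}$. The probability that $f(\mathbf W\boldsymbol\gamma')<h_f(z)$ for some $\boldsymbol\gamma'\in\mathcal N_K$ is at most $|\mathcal N_K|e^{-z^2/2}/2\le1/4$. Lemma 2 then gives $\operatorname{med}F\ge h_f(z)-C\sqrt K$. Since $z\le\sqrt{2K\Lambda}\,(1+C\varepsilon)$, the lower bound follows.

For the upper bound, note that $\operatorname{med}F\le h_f(0)\le h_f(\sqrt{2K\Lambda})+\sqrt{2K\Lambda}$. We may therefore assume that $\varepsilon$ is below a small absolute constant, so that $K$ and $\Lambda$ are large.

Consider **Case 1**: $\boldsymbol\Sigma=\mathbf I$. Put
$$T=\lceil\sqrt K\rceil,\qquad\delta=K^{-1/6},\qquad H=\frac{(K-T)a^2}{2(1+\delta)},\qquad z=\sqrt{2H}-2.$$
The standard bounds $\sqrt{2\Lambda}-C\le a\le\sqrt{2\Lambda}$ give
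$$z\ge\sqrt{2K\Lambda}\,\big(1-CK^{-1/6}-C\Lambda^{-1/2}\big)>0. \tag{4.8}$$
The set $\mathcal C=\{f\le h_f(z)\}$ has Gaussian measure at least $\Phi(-z)\ge e^{-(z+2)^2/2}=e^{-H}$.

Let $(\boldsymbol\xi_1,\dots,\boldsymbol\xi_T)$ have the law of $T$ independent standard Gaussian vectors conditioned on $T^{-1/2}\sum_l\boldsymbol\xi_l\in\mathcal C$. Its relative entropy with respect to the unconditioned law is at most $H$. Consider the conditional law of $\boldsymbol\xi_l$ given $\boldsymbol\xi_1,\dots,\boldsymbol\xi_{l-1}$. Let $\boldsymbol\mu_l$ be its mean and $H_l$ its relative entropy with respect to $N(\mathbf 0,\mathbf I_n)$. By the chain rule, $\sum_lEH_l\le H$.

We construct these vectors jointly with $\mathbf W$, in $T$ rounds. In round $l$, conditionally on all earlier rounds, use Lemma 1(b) to couple $\boldsymbol\xi_l$ with a standard Gaussian vector $\boldsymbol g_l$. Use Lemma 3 to couple the same $\boldsymbol g_l$ with $k_l=\lfloor\|\boldsymbol\mu_l\|^2/a^2\rfloor+1$ new blocks, on which the selection step for $\boldsymbol\mu_l$ returns $\boldsymbol v_l$.

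Given the earlier rounds, $k_l$ is fixed and the new blocks are independent standard Gaussian. List all blocks in order, followed by infinitely many fresh ones. Backward induction on $l$ shows that, given the first $l$ rounds, the rest of the list is independent standard Gaussian. Taking $l=0$, we may use the first $K$ blocks of the list as the blocks of $\mathbf W$.

The vectors $\boldsymbol\Delta_l=\boldsymbol\xi_l-\boldsymbol g_l-\boldsymbol\mu_l$ are martingale differences, and
$$\sum_lE\|\boldsymbol\mu_l\|^2+\sum_lE\|\boldsymbol\Delta_l\|^2=\sum_lE\|\boldsymbol\xi_l-\boldsymbol g_l\|^2\le2H. \tag{4.9}$$
By Markov's inequality, $\sum_l\|\boldsymbol\mu_l\|^2\le2H(1+\delta)$ with probability at least $\delta/2$. On this event $\sum_lk_l\le K$, so $T^{-1/2}\sum_l\boldsymbol v_l=\mathbf W\boldsymbol\gamma$ for some $\boldsymbol\gamma\in\mathcal S_K$.

Next, $\boldsymbol v_l-\boldsymbol\xi_l=(\boldsymbol v_l-\boldsymbol\mu_l-\boldsymbol g_l)-\boldsymbol\Delta_l$. Lemma 3, (4.9) and the orthogonality of the $\boldsymbol\Delta_l$ give
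$$\Big(E\Big\|T^{-1/2}\sum_l(\boldsymbol v_l-\boldsymbol\xi_l)\Big\|^2\Big)^{1/2}\le\sqrt T(a+2)+\sqrt{2H/T}=:M\le CK^{1/4}\sqrt\Lambda.$$
The norm on the left exceeds $2M/\sqrt\delta$ with probability at most $\delta/4$. Since $T^{-1/2}\sum_l\boldsymbol\xi_l\in\mathcal C$, we obtain
$$\Pr\big(F\le h_f(z)+CK^{1/3}\sqrt\Lambda\big)\ge\delta/4.$$
Now (4.7) and (4.8) yield
$$\operatorname{med}F\le h_f\big(\sqrt{2K\Lambda}\big)+C\big(K^{-1/6}+\Lambda^{-1/2}\big)\sqrt{K\Lambda}. \tag{4.10}$$

Consider **Case 2**: general $\boldsymbol\Sigma$. Put $\delta=\delta_0^2/2$. Since $\|\boldsymbol\Sigma-\mathbf I\|\le\omega$, Lemma 1(c) gives a set $\mathcal U$ of $p'\ge p(\delta/\omega)^4/C$ columns with $\|\boldsymbol\Sigma_{\mathcal U}-\mathbf I\|\le\delta$. Here $\log(p'/K)\ge(1-C\varepsilon)\Lambda$.

Write $\mathbf W_{\mathcal U}=\sqrt{1-\delta}\,\mathbf G+\mathbf G'$, where $\mathbf G$ is standard Gaussian and $\mathbf G'$ is an independent Gaussian matrix with row covariance $\boldsymbol\Sigma_{\mathcal U}-(1-\delta)\mathbf I\preceq2\delta\mathbf I$. Let $\boldsymbol\gamma$ minimize $f(\mathbf G\boldsymbol\gamma)$ over $K$-sparse Euclidean unit vectors. Then $v^2=\boldsymbol\gamma^{\mathrm T}\boldsymbol\Sigma_{\mathcal U}\boldsymbol\gamma\in[1-\delta,1+\delta]$ and $E\|\mathbf G'\boldsymbol\gamma\|^2\le2\delta n\le K$. By Lemma 2 and Markov's inequality, with probability at least $3/4$,
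$$\|\mathbf W_{\mathcal U}\boldsymbol\gamma/v-\mathbf G\boldsymbol\gamma\|\le C\delta\|\mathbf G\boldsymbol\gamma\|+\sqrt2\,\|\mathbf G'\boldsymbol\gamma\|\le C\sqrt K.$$
Thus $F\le\operatorname{med}f(\mathbf G\boldsymbol\gamma)+C\sqrt K$ with probability at least $1/4$. Applying (4.10) to $\mathbf G$, and then (4.7), completes the proof. ■

### 4.2 Proof of Theorem 2

For bounded Lipschitz $\varphi$, put $\bar\varphi(r)=\log Ee^{\varphi(r,Z)}$ and $J_\varphi(Q)=\int(\varphi-\bar\varphi)\,dQ$. Let $Q_{P,\varphi}$ have density $e^{\varphi-\bar\varphi}$ with respect to $P\otimes N(0,1)$. The functional $J_\varphi$ is continuous. Both $Q_{P,\varphi}$ and $\operatorname{Ent}(Q_{P,\varphi})=J_\varphi(Q_{P,\varphi})$ are continuous in $P$.

**Lemma 4.** *(a) $\operatorname{Ent}=\sup_\varphi J_\varphi$, and $\mathcal B(t)$ is compact.*

*(b) If $t>0$, every $Q\in\mathcal B(t)$ with first marginal $P$ is a limit of laws $Q_{P,\varphi}$ with $\varphi\in\mathcal F$ and $\operatorname{Ent}(Q_{P,\varphi})<t$.*

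**Proof of Lemma 4.** The Donsker–Varadhan inequality, applied conditionally on $r$, gives $J_\varphi\le\operatorname{Ent}$. By Jensen's inequality, $J_\varphi(Q)\ge\int\varphi\,dQ-\log\int e^\varphi\,d\{P\otimes N(0,1)\}$, and the supremum of the right side is $\operatorname{Ent}(Q)$. Hence $\mathcal B(t)$ is closed. It is tight because its second marginals have bounded second moments.

For (b), let $w$ be the density of $Q$ with respect to $P\otimes N(0,1)$. Replacing $w$ by $(1-\eta)w+\eta$, with $\eta$ small, makes the entropy less than $t$. Next truncate $w$ at a high level and renormalize for each $r$. The normalizers lie in $[\eta,1]$, so the laws and entropies converge as the level grows, by dominated convergence. Now $\log w$ is bounded. It is an almost everywhere limit of a uniformly bounded sequence in $\mathcal F$, and dominated convergence applies again. ■

**Proof of Theorem 2.** (i) By Lemma 2, with probability tending to one all the empirical laws lie in a fixed compact set $\mathcal K$. Mixing a law with the corresponding $P\otimes N(0,1)$ shows that each element of $\mathcal B(t)$ is approached by elements of $\mathcal B(t')$ as $t'\to t$. Hence, for $\delta>0$, the set
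$$\{(Q,t)\in\mathcal K\times[0,c+1]:\operatorname{dist}(Q,\mathcal B(t))\ge\delta\}$$
is compact. By Lemma 4(a), it is covered by finitely many open sets $\{J_\varphi(Q)>t+\eta\}$ with $\eta>0$. It therefore suffices to show, for fixed $\varphi$ and $\eta$, that with probability tending to one
$$J_\varphi(P_n(\boldsymbol r,\mathbf W\boldsymbol\gamma))\le j\Lambda/n+\eta\quad\text{for all }\boldsymbol r\in\mathcal R_n,\ j\le K,\ \boldsymbol\gamma\in\mathcal S_j. \tag{4.11}$$

Partition $\mathbb R$ into finitely many intervals of small diameter in $\bar{\mathbb R}$, and round each $r_i$ to a representative of its interval. For a fine enough partition, this changes $J_\varphi$ by at most $\eta/4$. The rounded vectors are determined by the faces of an arrangement of $O(n)$ hyperplanes in dimension $o(n)$, so there are $e^{o(n)}$ of them. By Lemma 2, rounding $\boldsymbol\gamma$ to $\mathcal N_j$ changes $J_\varphi$ by $o(1)$, and $|\mathcal N_j|\le e^{j\Lambda+o(n)}$.

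For each fixed rounded pair, $E\exp\{nJ_\varphi(P_n(\boldsymbol r,\mathbf W\boldsymbol\gamma))\}=1$. Thus $J_\varphi$ exceeds $j\Lambda/n+\eta/2$ with probability at most $e^{-j\Lambda-n\eta/2}$. A union bound proves (4.11).

(ii) By Lemma 4(b), we may take $Q=Q_{P,\varphi}$ with $c'=\operatorname{Ent}(Q)<c$. The function $f(\boldsymbol z)=\sqrt n\operatorname{dist}(P_n(\boldsymbol r,\boldsymbol z),Q)$ is 1-Lipschitz. Tilt $N(\mathbf 0,\mathbf I_n)$ by the product density $\exp\{nJ_\varphi(P_n(\boldsymbol r,\boldsymbol z))\}$. Under the tilted law, the law of large numbers gives $P_n(\boldsymbol r,\boldsymbol z)\to Q$ and $J_\varphi(P_n(\boldsymbol r,\boldsymbol z))\to c'$ in probability.

Undoing the tilt gives $\Pr(f(\boldsymbol g)\le\delta\sqrt n)\ge e^{-(c'+o(1))n}$ for every $\delta>0$. Since $\Phi(-\sqrt{2K\Lambda})\le e^{-(c+o(1))n}$, eventually $h_f(\sqrt{2K\Lambda})\le\delta\sqrt n$. Theorem 1 now proves the claim. ■

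### 4.3 Proof of Theorem 3

By Lemma 4(b), we may again take $Q=Q_{P,\varphi}$ with $\varphi\in\mathcal F$ and $\operatorname{Ent}(Q)<c$. The function $b_\varphi$ is bounded and continuous, and it is Lipschitz in $(t,z)$ uniformly in $r$.

Let $R\sim P$, let $(B_t)$ be an independent Brownian motion, and solve $dY_t=b_\varphi(t,R,Y_t)\,dt+dB_t$ with $Y_0=0$. Conditionally on $R$, this is the Föllmer process. Hence (Föllmer, 1985; Lehec, 2013)
$$(R,Y_1)\sim Q,\qquad E\int_0^1b_\varphi(t,R,Y_t)^2\,dt=2\operatorname{Ent}(Q).$$
Let $\zeta^{(0)},\dots,\zeta^{(T)}$ be its Euler scheme with step $1/T$, which converges in mean square. Fix $T$ so large that the law of $(R,\zeta^{(T)})$ is within $\delta/2$ of $Q$ and
$$E_T:=T^{-1}\sum_{l<T}E\,b_\varphi(l/T,R,\zeta^{(l)})^2<2c.$$

Run Algorithm 1 with an unlimited supply of blocks. Lemma 3, applied conditionally in each round, gives independent standard Gaussian vectors $\boldsymbol g_l$ such that
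$$\boldsymbol z^{(l+1)}=\boldsymbol z^{(l)}+T^{-1}b_\varphi(l/T,\boldsymbol r,\boldsymbol z^{(l)})+T^{-1/2}\boldsymbol g_l+\boldsymbol\epsilon_l,\qquad\|\boldsymbol\epsilon_l\|=O_P(a)=o_P(\sqrt n).$$
Here $b_\varphi$ acts coordinatewise. By the Lipschitz property, deleting the $\boldsymbol\epsilon_l$ changes each iterate by $o_P(\sqrt n)$. The coordinates then become independent Euler schemes whose laws depend continuously on $r_i$.

By the law of large numbers, $P_n(\boldsymbol r,\boldsymbol z^{(T)})$ converges in probability to the law of $(R,\zeta^{(T)})$, and $n^{-1}\sum_l\|\boldsymbol\mu_l\|^2\to E_T$. Since $Ka^2/n\to2c$, we get $\sum_lk_l/K\to E_T/(2c)<1$. So, with probability tending to one, the first $K$ blocks suffice. ■

### 4.4 Proofs of Theorem 4 and Corollary 1

**Lemma 5.** *Let $\rho_n\to\rho$.*

*(a) If $U_n\to U$ in law, then $\liminf V_{\rho_n}(U_n)\ge V_\rho(U)$, with convergence when $\Pr(U=\infty)<1-\rho$.*

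*(b) If $s_n\to\infty$ and the distance from $\operatorname{law}(R_n/s_n,G_n)$ to a fixed $\mathcal B(t)$ tends to zero, then $V_{\rho_n}(R_n-s_nG_n)\to\infty$.*

*(c) As a map into $[0,\infty]$, $D$ is continuous at every $(P,t)$ with $P(\{\infty\})\ne1-\rho$. It is infinite when $P(\{\infty\})>1-\rho$.*

**Proof of Lemma 5.** The quantile functions converge almost everywhere, so (a) follows from Fatou's lemma and bounded convergence.

In (b), every subsequence has a further subsequence along which $(R_n/s_n,G_n)$ converges in law to some $(R,G)$ of finite entropy. By absolute continuity, $R\ne G$ almost surely, so $V_\rho(R-G)>0$. Now use (a) and $V_{\rho_n}(R_n-s_nG_n)=s_n^2V_{\rho_n}(R_n/s_n-G_n)$.

For (c), let $(P^{(n)},t_n)\to(P,t)$. Along any subsequence on which $D(P^{(n)},t_n)$ is bounded, take nearly optimal pairs $(Q_n,s_n)$ in (3.4). Rescaling $R$ preserves Ent, so $s_n$ is bounded by (b). By Lemma 4(a), a further subsequence converges to a pair feasible for $(P,t)$. Part (a) then gives lower semicontinuity.

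If $P(\{\infty\})>1-\rho$, then clearly $D(P,t)=\infty$ and we are done. If $P(\{\infty\})<1-\rho$, then (a) and Lemma 4(b) give a nearly optimal pair $(Q_{P,\varphi},s)$ with entropy less than $t$, or with $\varphi=0$ when $t=0$. The pair $(Q_{P^{(n)},\varphi},s)$ is eventually feasible for $(P^{(n)},t_n)$, and (a) gives upper semicontinuity. ■

**Proof of Theorem 4.** Let $\mathbf X$ be the design matrix and $\boldsymbol r_{\boldsymbol\theta}=\boldsymbol y-\mathbf X_{\mathcal A}\boldsymbol\theta$. We apply Theorem 2 conditionally on $(\mathbf X_{\mathcal A},\boldsymbol y)$, with $\mathbf W=\mathbf X_{\mathcal A^c}$ and $\mathcal R_n=\operatorname{span}(\boldsymbol y,\mathbf X_{\mathcal A})$. Removing the columns in $\mathcal A$ changes $\Lambda$ by $o(1)$.

We first record three facts.

1. Half-spaces in $\mathbb R^{|\mathcal A|+1}$ have VC dimension $o(n)$. Hence the Kolmogorov distance between $P_n(\boldsymbol r_{\boldsymbol\theta})$ and $P_{\boldsymbol\theta}$ is $o_P(1)$ uniformly in $\boldsymbol\theta$.
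2. The clean component of $P_{\boldsymbol\theta}$ is a centered Gaussian. So any limit $P$ of such laws has $P(\{\infty\})\le\pi_0<1-\rho$ or $P(\{\infty\})\ge\pi_1>1-\rho$, and Lemma 5(c) applies at $P$.
3. Since $\rho<\pi_1$, we have $\inf\mathcal D_n\le\mathcal D_n(\boldsymbol\beta^*_{\mathcal A})\le\sigma^2$.

For the upper bound, take nonrandom $\boldsymbol\theta_n$ with $\mathcal D_n(\boldsymbol\theta_n)\le\inf\mathcal D_n+1/n$, and put $K'=K-\|\boldsymbol\theta_n\|_0\ge1$. Passing to subsequences, assume $P_{\boldsymbol\theta_n}\to P$ and $K'\Lambda/n\to t$. Then $\mathcal D_n(\boldsymbol\theta_n)\to D(P,t)$ and $P(\{\infty\})<1-\rho$.

Take any pair $(Q,s)$ feasible in (3.4). There is $\boldsymbol\gamma\in\mathcal S_{K'}$ with $P_n(\boldsymbol r_{\boldsymbol\theta_n},\mathbf W\boldsymbol\gamma)\to Q$ in probability. For $t>0$ this is Theorem 2(ii) with $K'$ in place of $K$, and for $t=0$ any fixed column serves. By Lemma 5(a), the objective at $(\boldsymbol\theta_n,s\boldsymbol\gamma)$ converges to $V_\rho(R-sG)$. Therefore
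$$\mathcal L(\hat{\boldsymbol\beta})\le\inf\mathcal D_n+o_P(1). \tag{4.12}$$

For the lower bound, choose events of probability tending to one on which $\mathcal L(\hat{\boldsymbol\beta})\le\sigma^2+1$ and the errors in Fact 1 and Theorem 2(i) tend to zero uniformly. Fix any sequence of outcomes in these events. Write the residual vector as $\boldsymbol r_{\boldsymbol\theta}-s\mathbf W\boldsymbol\gamma$, where $\boldsymbol\theta=\hat{\boldsymbol\beta}_{\mathcal A}$, $s\ge0$ and $\boldsymbol\gamma\in\mathcal S_{K-\|\boldsymbol\theta\|_0}$.

Theorem 2(i), applied to $\boldsymbol r_{\boldsymbol\theta}/s$, and Lemma 5(b) show that $s$ is bounded. Every subsequence therefore has a further subsequence along which $s$ converges, $(K-\|\boldsymbol\theta\|_0)\Lambda/n\to t$, and $P_n(\boldsymbol r_{\boldsymbol\theta},\mathbf W\boldsymbol\gamma)\to Q\in\mathcal B(t)$. By Fact 1, $P_{\boldsymbol\theta}$ converges to the first marginal $P$ of $Q$. Lemma 5 gives
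$$\liminf\mathcal L(\hat{\boldsymbol\beta})\ge D(P,t)=\lim\mathcal D_n(\hat{\boldsymbol\beta}_{\mathcal A}).$$
Hence $\mathcal L(\hat{\boldsymbol\beta})\ge\mathcal D_n(\hat{\boldsymbol\beta}_{\mathcal A})-o_P(1)$. With (4.12), this proves both limits.

Finally, $V_\rho(U)=\sup_{\nu\ge0}\{E\min(U^2,\nu)-(1-\rho)\nu\}$. For $U=R-sG$ with $s$ fixed, the expression in braces is concave in $\nu$. It is also affine and continuous in $Q$, which ranges over a compact convex set. The minimax theorem therefore lets us minimize over $Q$ first. For bounded $\ell$, Lagrange duality and the conditional Gibbs variational formula give
$$\min_QE_Q\,\ell(R,G)=\sup_{\lambda>0}-\lambda^{-1}\{t+E_R\log E_Ze^{-\lambda\ell(R,Z)}\}.$$
Slater's condition holds for $t>0$, and for $t=0$ the identity follows by letting $\lambda\to0$. This proves (3.5). ■

**Proof of Corollary 1.** Enumerate the quadruples $(\boldsymbol\theta,s,\varphi,T)$ with $\boldsymbol\theta\in\mathbb Q^{|\mathcal A|}$, rational $s\ge0$, $\varphi\in\mathcal F$ and $T\in\mathbb N$. For each of the first $\lceil\log n\rceil$ quadruples, place $\boldsymbol\theta$ on the features in every possible way. Run Algorithm 1 on the resulting residuals, using $K-|\mathcal A|$ blocks of the other columns. Return the candidate $(\boldsymbol\theta,s\boldsymbol\gamma)$ with the smallest objective. The cost is as stated.

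Let $D^*=\inf_{\boldsymbol\theta}D(P_{\boldsymbol\theta},c)$. Since $|\mathcal A|\Lambda/n\to0$, Fact 2 and Lemma 5(c) give $\inf\mathcal D_n\to D^*$. For each $\delta>0$, Theorem 3 and Lemma 5 provide one quadruple that, placed on $\mathcal A$, has objective at most $D^*+\delta$ with probability tending to one. Theorem 4 completes the proof. ■

### 4.5 Proof of Proposition 1

Let $(R,G_1,s_1)$ be feasible for $d(t)$, and put $U=R-s_1G_1$. By absolute continuity, $U$ has no atoms in $\mathbb R$. So there is an indicator $B=I(|U|\le u_0)$ with $EB=\rho$ and $E(BU^2)=V_\rho(U)=:\rho v$, where $0<v<\infty$.

We first prove monotonicity. Given $x>0$, put $\alpha^2=1-e^{-2x/\rho}$, $s_2=\alpha\sqrt v$ and
$$G_2=B\big(\alpha U/\sqrt v+\sqrt{1-\alpha^2}\,Z\big)+(1-B)Z.$$
The conditional relative entropy of $G_2$ given $(R,G_1)$, with respect to $N(0,1)$, has mean
$$\tfrac12E\big[B\{\alpha^2U^2/v-\alpha^2-\log(1-\alpha^2)\}\big]=x.$$
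Let $s^2=s_1^2+s_2^2$ and $G=(s_1G_1+s_2G_2)/s$. By the chain rule and data processing, $\operatorname{law}(R,G)\in\mathcal B(t+x)$. Also,
$$E\{B(R-sG)^2\}=\rho v\{(1-\alpha^2)^2+\alpha^2(1-\alpha^2)\}=\rho ve^{-2x/\rho}.$$
Hence $d(t+x)\le d(t)e^{-2x/\rho}$.

Next we prove positivity. Let $F(u)=\log\{1+v^{-1/2}e^{-u^2/(2v)}\}\ge0$. If $G_1$ were standard normal and independent of $R$, then $U$ would have density at most $(2\pi)^{-1/2}$ on $\mathbb R$, giving $Ee^{F(U)}\le2$. The Donsker–Varadhan inequality therefore yields
$$t+\log2\ge EF(U)\ge E\big[B\{-\tfrac12\log v-U^2/(2v)\}\big]=-\tfrac\rho2(1+\log v).$$
Thus $d(t)e^{2t/\rho}\ge\rho e^{-1}4^{-1/\rho}$.

Now let $t<d_0/2$. Apply Lemma 1(b) conditionally on $R$ to couple a feasible $G$ with a standard normal $G_0$, independent of $R$, so that $E(G-G_0)^2\le2t$. The functional $V_\rho^{1/2}$ is 1-Lipschitz under $L^2$ perturbations. Hence
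$$V_\rho(R-sG)^{1/2}\ge\sqrt{d_0(1+s^2)}-s\sqrt{2t}\ge\sqrt{d_0-2t},$$
where the last step is the Cauchy–Schwarz inequality.

Conversely, put $\psi(r)=rI(|r|\le z_\rho)$, $s^2=2t/d_0$ and $G=Z+s\psi(R)$. Since $E\psi(R)^2=d_0$, this pair has entropy $t$. The indicator $B=I(|R-sZ|\le z_\rho\sqrt{1+s^2})$ has mean $\rho$. As $t\to0$, bounded convergence gives
$$E\{B(R-sG)^2\}=d_0(1+s^2)-2s^2E\{B(R-sZ)\psi(R)\}+O(s^4)=d_0-2t+o(t).$$
The two bounds prove the expansion. ■

### 4.6 Proof of Theorem 5

If $\|\boldsymbol\theta_n\|\to\infty$, the clean component of $P_{\boldsymbol\theta_n}$ escapes to infinity, so $\mathcal D_n(\boldsymbol\theta_n)\to\infty$. By Theorem 4, we may thus restrict attention to bounded $\boldsymbol\theta$.

For these, C3 shows that $P_{\boldsymbol\theta}$ is within $o(1)$ of $\pi_1N(0,\sigma^2+\|\boldsymbol\theta-\boldsymbol\beta^*_{\mathcal M}\|^2)+\pi_0\delta_\infty$. Multiplying $R$ by a positive constant multiplies $D$ by its square. Lemma 5(c) therefore gives, uniformly on bounded sets,
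$$\mathcal D_n(\boldsymbol\theta)=(\sigma^2+\|\boldsymbol\theta-\boldsymbol\beta^*_{\mathcal M}\|^2)\,d(t_j)+o(1),$$
where $j$ is the number of zeros of $\boldsymbol\theta$. For given $j$, the least value of the first factor is $\sigma^2(1+e_j)$. Theorem 4 now gives (3.6).

Suppose the magnitudes are equal. The left side of (3.6) is at least $(1+e_{\hat\jmath})d(t_{\hat\jmath})$, and $d$ is continuous and positive. Hence $\hat\jmath\Lambda/n=\kappa(1-\mathrm{PSR})+o(1)$ approaches, in probability, the set of minimizers on $[0,\kappa]$ of
$$\Psi(x)=\log(1+\tau x)+\log d(c-\kappa+x).$$
Up to an additive constant, $\Psi(x)=\Psi_1(x)+\Psi_2(c-\kappa+x)$, where
$$\Psi_1(x)=\log(1+\tau x)-2x/\rho,\qquad\Psi_2(t)=\log d(t)+2t/\rho.$$
By concavity, $\Psi_1(x)\ge(x/\kappa)\Psi_1(\kappa)$. By Proposition 1, $\Psi_2$ is nonincreasing and has a finite limit.

In (i), $\Psi_1(\kappa)<0$, so $\Psi_1(x)>\Psi_1(\kappa)$ for $x<\kappa$. Thus $\kappa$ is the only minimizer of $\Psi$.

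In (ii), $\Psi_1(\kappa)>0$. For large $c$, the oscillation of $\Psi_2$ on $[c-\kappa,\infty)$ is less than $\delta\Psi_1(\kappa)$. Then $\Psi(x)>\Psi(0)$ on $[\delta\kappa,\kappa]$.

In (iii), Proposition 1 gives $\Psi(x)-\Psi(0)=(\tau-2/d_0)x+o(\kappa)$ as $\kappa\to0$, uniformly in $x\le\kappa$ and $c\le q\kappa$. For small $\kappa$, every minimizer exceeds $(1-\delta)\kappa$ if $\tau<2/d_0$, and is less than $\delta\kappa$ if $\tau>2/d_0$. ■

## Bibliography

Bickel, P. J., G. Kur, and B. Nadler (2018). Projection pursuit in high dimensions. *Proceedings of the National Academy of Sciences 115*, 9151–9156.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae 30*, 207–216.

Fan, J., Q.-M. Shao, and W.-X. Zhou (2018). Are discoveries spurious? Distributions of maximum spurious correlations and their applications. *The Annals of Statistics 46*, 989–1017.

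Flamich, G., M. Havasi, and J. M. Hernández-Lobato (2020). Compressing images by encoding their latent representations with relative entropy coding. *Advances in Neural Information Processing Systems 33*.

Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, pp. 156–163. Springer.

Freund, Y. (2001). An adaptive version of the boost by majority algorithm. *Machine Learning 43*, 293–318.

Gamarnik, D. and I. Zadik (2017). High-dimensional regression with binary coefficients. Estimating squared error and the phase transition. *arXiv:1701.04455*.

Guo, Y., Z. Zhu, and J. Fan (2020). Best subset selection is robust against design dependence. *arXiv:2007.01478*.

Huang, B., M. Sellke, and N. Sun (2026). Algorithmic threshold for high-dimensional projection pursuit I: general theory. *arXiv:2608.29416*.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 49*, 885–899.

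Marcus, A. W., D. A. Spielman, and N. Srivastava (2015). Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics 182*, 327–350.

Montanari, A. and K. Zhou (2024). Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? *arXiv:2406.02970*.

Reeves, G., J. Xu, and I. Zadik (2019). The all-or-nothing phenomenon in sparse linear regression. *arXiv:1903.05046*.

Rousseeuw, P. J. (1984). Least median of squares regression. *Journal of the American Statistical Association 79*, 871–880.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis 6*, 587–600.

Thrampoulidis, C., S. Oymak, and B. Hassibi (2015). Regularized linear regression: A precise analysis of the estimation error. *Conference on Learning Theory*.

Venkataramanan, R., T. Sarkar, and S. Tatikonda (2014). Lossy compression via sparse linear regression: Computationally efficient encoding and decoding. *IEEE Transactions on Information Theory 60*, 3265–3278.

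Wang, L., P. Lai, C. Xu, and X. Li (n.d.). Hybrid denoising-screening for high-dimensional contaminated data. Supplementary material.
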